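# Learning Parameterized Policies and Transition Dynamics of Markov Decision Processes without a Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu, Xu and Paschalidis learn a sparse Boltzmann policy and transition law from $m$ stationary transitions. Their bound on the error in average reward is linear in a condition number $\kappa$, and their sample size is polynomial in a bound $K$ on the weights. We give an estimator whose error, simultaneously for all rewards bounded by one, is $O(\sqrt{s(\log d+\Lambda)/m})$, where $\Lambda=\min\{\log(2+K+\kappa),\ \log^2S+\log(Hm)\}$. Here $s$ of the $d$ features are relevant, and there are $S$ states and $H$ actions. Thus neither the condition number nor the weights need to be bounded. We prove matching lower bounds, in explicit ranges, for the logarithmic dependence on $K$ and $\kappa$ and for the term $\log^2S$. The main step is a metric entropy bound for the stationary laws of Boltzmann chains with unrestricted weights.**

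## I. Introduction

Treatment records show a patient's condition, the prescription given, and the condition at the next visit. A Markov Decision Process (MDP) fitted to such records should reproduce long-run outcomes. This is hardest when the disease evolves slowly, because those outcomes then depend on transitions that are rarely recorded.

Zhu, Xu and Paschalidis [1, Theorem 5] fit a sparse policy and transition law by logistic regression. With a sample size polynomial in $1/\varepsilon$, the sparsity, the weight bound, and the numbers of actions and successor states, they obtain an error in average reward of $O((1+\kappa)R_{\max}\sqrt\varepsilon)$. Here $\kappa$ is a condition number of the fitted chain. For a fixed accuracy, their guarantee therefore requires a sample size polynomial in $\kappa$, which can be exponential in the number of states.

We show that, for the same model and data, the sample size need only be logarithmic in the condition number of the true chain. It can also be bounded with no condition number at all, at the price of a squared logarithm of the number of states.

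### A. Related work

The analysis of [1], developed further in [2], extends that of Hanawal et al. [3]. Foster, Block and Misra [4] prove horizon-independent guarantees for likelihood-based imitation, but each of their samples is a whole trajectory.

Matching occupancy distributions is a known way to limit error amplification, for both policies and environments [5]. For a finite policy class with known occupancy distributions, Scheffé tournaments give bounds in terms of the logarithm of the class size [6], [7]. We use the same principle. Our selection rule is a penalized form of Baraud's test-based estimator [8], analyzed by the local entropy method of Le Cam and Birgé [9]. The new work is to determine the entropy of the continuous family of stationary laws. A grid on the weights cannot do this when the weights are unbounded.

Our argument uses the zero-temperature view of Markov chains [10] and the ball-growing step in Lovász's parallel algorithm for optimum branchings [11]. Counting the branches of a shallow parallel computation is an idea used by Mulmuley [12]. For shortest paths on $V$ vertices with one parameter, the worst-case number of solutions is $V^{\Theta(\log V)}$, by results of Gusfield, Carstensen, and Mulmuley and Shah; see [13]. Chillara, Gajjar and Raja extended this to several parameters, as reported in [14]. Our Lemma 3 is an analogue for the potentials that govern stationary laws.

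### B. Contributions

1. Theorem 5 gives the regret bound stated in the abstract. The estimator does not know the reward, $s$, $K$ or $\kappa$, and it tolerates misspecification.
2. Theorem 6 shows that the rate $\sqrt{s\log(dK\kappa)/m}$ is minimax optimal for $m\le\sqrt\kappa$. It also shows that $\log^2S$ is the correct order when weights and condition numbers are unrestricted.
3. Proposition 7 shows that the method of [1] can require a sample size linear in $\kappa$, so the exponential gain needs a different estimator.

Our estimator uses exhaustive search, so the improvement is statistical. Proposition 7 also shows that finding parameters with our guarantee is NP-hard under randomized reductions.

Sec. II fixes notation and Sec. III gives the estimator. Sec. IV proves the upper bound, Sec. V proves the lower bounds, and Sec. VI concludes.

## II. Notation and Preliminaries

Prime denotes transpose, $\mathbf e$ is the all-ones vector, and logarithms are natural. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ involve only absolute constants.

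The MDP has state set $\mathscr X$ of size $S\ge2$ and action set $\mathscr A$ of size $H$. The possible successors of $x$ form a known set $\mathscr N_x$. As in [1],

$$
\mathbf P_\xi(y|x,a)=\frac{e^{\xi'\psi(x,a,y)}}{\sum_{u\in\mathscr N_x}e^{\xi'\psi(x,a,u)}},\qquad
\mu_\theta(a|x)=\frac{e^{\theta'\phi(x,a)}}{\sum_{b\in\mathscr A}e^{\theta'\phi(x,b)}},
$$

for $y\in\mathscr N_x$, with known features $\psi\in[0,1]^N$ and $\phi\in[0,1]^n$. Put $w=(\xi,\theta)$ and $d=N+n\ge2$. We write $\mathbb R^{\mathscr I}$ for the vectors supported in a set $\mathscr I$ of coordinates.

Let $\mathbf M_w$ be the state transition matrix. As in [1], its stationary law $\pi_w$ is assumed unique. The transition graph does not depend on $w$, so we delete transient states and take the graph to be strongly connected. On $\mathscr T=\{(x,a,y):y\in\mathscr N_x\}$ define

$$
Q_w(a,y|x)=\mu_\theta(a|x)\mathbf P_\xi(y|x,a),\qquad D_w(x,a,y)=\pi_w(x)Q_w(a,y|x).
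$$

Let $\eta_w$ be the $(x,a)$-marginal of $D_w$. A reward $R$ has average $\overline R(w)=\sum_{x,a}\eta_w(x,a)R(x,a)$, and $R_{\max}=\max|R|$.

The fundamental matrix $\mathbf Z_w=(\mathbf I-\mathbf M_w+\mathbf e\pi_w')^{-1}$ satisfies

$$
(\mathbf I-\mathbf M_w)\mathbf Z_w=\mathbf I-\mathbf e\pi_w'. \tag{1}
$$

We use the condition number

$$
\kappa(w)=\max\{\|u'\mathbf Z_w\|_1:\ u'\mathbf e=0,\ \|u\|_1=1\},
$$

which is the smallest of the four allowed in [1]; see [15].

We also use the standard fact that $k$ affine functions on $\mathbb R^s$ realize at most $(2k+1)^s$ sign patterns in $\{-,0,+\}^k$.

## III. Problem Formulation

We observe $m$ independent triples from $D_{w^*}$, with empirical law $\widehat D$. The target $w^*$ has at most $s$ nonzero entries, so $s=q+r$ in the notation of [1]. The regret of an estimate $\hat w$ is $\overline R(w^*)-\overline R(\hat w)$.

Neither the estimator of [1] nor the event on which its guarantee holds depends on $R$. That guarantee therefore controls

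$$
\sup_{R_{\max}\le1}|\overline R(w^*)-\overline R(\hat w)|=\|\eta_{w^*}-\eta_{\hat w}\|_1. \tag{2}
$$

We study the same loss, which is at most $\|D_{w^*}-D_{\hat w}\|_1$.

Define the complexity of a parameter by

$$
\Gamma(w)=\|w\|_0\Big[\log d+\min\big\{\log(2+\|w\|_\infty+\kappa(w)),\ \log^2S+\log(Hm)\big\}\Big].
$$

Two parameters are compared through the antisymmetric statistic

$$
Y(w,v)=\sum_{z\in\mathscr T}\operatorname{sign}\big(D_v(z)-D_w(z)\big)\Big[\widehat D(z)-\frac{D_w(z)+D_v(z)}2\Big].
$$

**Algorithm 1** (The absolute constant $C_0\ge1$ is fixed in the proof of Theorem 5.)

*Initialization:* For $k=1,\dots,m$, put $\epsilon_k=\sqrt{C_0k/m}$. Before seeing the data, choose a maximal set $\mathscr V_k\subseteq\{w:\Gamma(w)\le k\}$ whose laws $D_w$ have pairwise $\ell_1$ distances greater than $\epsilon_k$.

*Comparison:* For each $k$ and $w\in\mathscr V_k$, compute

$$
\Upsilon(k,w)=8\epsilon_k+\max_{l\le m,\ v\in\mathscr V_l}\,[Y(w,v)-8\epsilon_l].
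$$

*Selection:* Return $\hat w$ from a minimizing pair $(\hat k,\hat w)$.

Each $\mathscr V_k$ is finite because the simplex is compact, and nonempty because $\Gamma(0)=0$.

## IV. Main Results

We first count stationary laws with bounded weights and condition number. We then count them without these restrictions, and finally derive the regret bound.

*Lemma 1:* Let $|\mathscr I|=s\ge1$, $L\ge2$, $j\ge1$ and $\epsilon>0$. Suppose every $w$ in $\mathscr V\subset\mathbb R^{\mathscr I}$ has $\|w\|_\infty\le L$ and $\kappa(w)\le L$. If $\epsilon<\|D_w-D_v\|_1\le2j\epsilon$ for all distinct $w,v\in\mathscr V$, then $|\mathscr V|\le(CsL^2j)^s$.

*Proof:* Put $\Delta_x(w,v)=\|Q_w(\cdot|x)-Q_v(\cdot|x)\|_1$. The quantities $\|D_w-D_v\|_1$ and $\sum_x\pi_w(x)\Delta_x(w,v)$ differ by at most $\|\pi_w-\pi_v\|_1$, which is itself at most $\|D_w-D_v\|_1$. Also, (1) gives $\pi_w'-\pi_v'=\pi_w'(\mathbf M_w-\mathbf M_v)\mathbf Z_v$. Hence

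$$
\tfrac12\sum_x\pi_w(x)\Delta_x(w,v)\le\|D_w-D_v\|_1\le(1+\kappa(v))\sum_x\pi_w(x)\Delta_x(w,v). \tag{3}
$$

Cover $[-L,L]^s$ by at most $(2Ls+1)^s$ cubes of $\ell_1$ diameter at most one. Consider a cube containing a point $w_0\in\mathscr V$. We claim that there are seminorms $|\cdot|_x\le\|\cdot\|_1$ such that $\Delta_x(w,v)\asymp|w-v|_x$ throughout this cube.

To see this, take a family of laws $b_u(i)\propto b_0(i)e^{u'f_i}$ with features in $[0,1]$, and let $\|u\|_1,\|\tilde u\|_1\le1$. Then $b_u/b_0$ and $b_{\tilde u}/b_0$ lie in $[e^{-1},e]$, and

$$
\begin{aligned}
\|b_u-b_{\tilde u}\|_1&\asymp\sum_{i,l}|b_u(i)b_{\tilde u}(l)-b_{\tilde u}(i)b_u(l)|\\
&=\sum_{i,l}b_{\tilde u}(i)b_u(l)\,\big|e^{(u-\tilde u)'(f_i-f_l)}-1\big|\\
&\asymp\sum_{i,l}b_0(i)b_0(l)\,|(u-\tilde u)'(f_i-f_l)|.
\end{aligned}
$$

The first comparison holds within a factor of two by the triangle inequality. The last expression is a seminorm of $u-\tilde u$, bounded by its $\ell_1$ norm. For $v=(\tilde\xi,\tilde\theta)$, the triangle inequality also gives

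$$
\Delta_x(w,v)\asymp\|\mu_\theta(\cdot|x)-\mu_{\tilde\theta}(\cdot|x)\|_1+\sum_a\mu_\theta(a|x)\|\mathbf P_\xi(\cdot|x,a)-\mathbf P_{\tilde\xi}(\cdot|x,a)\|_1 .
$$

Since $\mu_\theta\asymp\mu_{\theta_0}$ in the cube, the claim follows.

Now define the norm $\|u\|_*=\sum_x\pi_{w_0}(x)|u|_x+2j\epsilon\|u\|_1$. By the left side of (3), points of $\mathscr V$ in the cube satisfy $\|w-w_0\|_*\le Cj\epsilon$. For two distinct such points, the right side of (3) and $\|\pi_w-\pi_{w_0}\|_1\le2j\epsilon$ give

$$
\epsilon<CL\sum_x\pi_w(x)|w-v|_x\le CL\|w-v\|_*.
$$

Comparing volumes, the cube contains at most $(CLj)^s$ points of $\mathscr V$. ∎

To dispense with $\kappa$, we use flows across cuts. A cut is a nonempty proper subset of $\mathscr X$.

*Lemma 2:* Let $\mathbf M$ be irreducible with stationary law $\pi$, and let $\nu$ be a positive vector. Put $F(U)=\sum_{x\in U,y\notin U}\nu(x)\mathbf M(y|x)$. If $F(U^c)\le\rho F(U)$ for every cut $U$, then $\max(\pi/\nu)\le\rho^S\min(\pi/\nu)$.

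*Proof:* Order the ratios $\pi(x)/\nu(x)$ as $g_1\ge\dots\ge g_S$, and let $U$ contain the first $k$ states. The stationary flows into and out of $U$ are equal, so $g_kF(U)\le g_{k+1}F(U^c)$. Thus $g_k\le\rho g_{k+1}$ for every $k<S$. ∎

*Definition 1:* Give each edge $(x,y)$, $x\ne y$, of the transition graph a cost $c(x,y)\ge0$. Non-edges have infinite cost. A potential $p\in\mathbb R^{\mathscr X}$ *balances* $c$ if, for every cut $U$,

$$
\max_{x\in U,\,y\notin U}[p(x)-c(x,y)]=\max_{x\notin U,\,y\in U}[p(x)-c(x,y)].
$$

*Lemma 3:* Suppose the edge costs $c_w$ are nonnegative and affine in $w\in\Omega\subseteq\mathbb R^s$. Then $\Omega$ has a partition into at most $\exp(Cs\log^2S)$ cells, on each of which some affine function $p_w$ balances $c_w$.

*Proof:* We construct a balancing potential in $O(\log S)$ rounds of comparisons and count the possible outcomes. To keep the number of rounds this small, we carry a table of partial distances from one phase to the next.

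*Step 1: the invariant.* Given $p$, put $f(x,y)=p(x)-c(x,y)$ and give each edge the length $\ell(x,y)=\max\{0,-f(x,y)\}$. Write $\operatorname{dist}$ for shortest-path distance. Call an edge *free* if its length is zero. A *block* is a strongly connected component of the free edges, and a *sink* is a block that no free edge leaves.

Let $E(x,y)=0$ if $\operatorname{dist}(x,y)=0$, and $E(x,y)=\ell(x,y)$ otherwise. A pair $(p,B)$, with $B$ a matrix, is *$t$-good* if:

- (i) Every edge with $f>0$ lies on a closed walk on which it minimizes $f$.
- (ii) Every vertex reaches at least $t$ vertices, itself included, by free edges.
- (iii) We have $\operatorname{dist}\le B\le E$. Moreover, $B(x,y)$ is at most the length of any walk from $x$ to $y$ that stays in a union of blocks with at most $2t$ vertices in total.

For $p=0$, the pair $(p,E)$ is $1$-good. If $(p,B)$ is $S$-good, then $p$ balances $c$. Indeed, both maxima in Definition 1 are nonnegative by (ii), and if either is positive, the other is at least as large by (i).

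It remains to pass from $t<S$ to $t^+=\min\{2t,S\}$. A superscript $+$ marks the updated objects.

*Step 2: updating the potential.* Choose a root $o$ in each sink by a fixed rule. Let $r_o$ be the $t^+$-th smallest of the $S$ numbers $\operatorname{dist}(o,y)$, and put

$$
V_o=\{y:\operatorname{dist}(o,y)<r_o\}.
$$

This set has fewer than $2t$ vertices and no free edge leaves it. By (ii), every sink has at least $t$ vertices. A nonempty $V_o$ therefore contains exactly one sink, that of $o$. It follows that each of its vertices reaches $o$ by free edges, and that the sets $V_o$ are disjoint.

Put $g(y)=r_o-\operatorname{dist}(o,y)$ on each $V_o$, and $g=0$ elsewhere. Set $p^+=p+g$. Lengths can only decrease, so new blocks are unions of old ones. Two facts hold.

- (A) The function $g$ does not decrease along old free edges. Hence it is constant on old blocks, and an old free path from $y\in V_o$ to $o$ has $f^+\ge g(y)$ on every edge.
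- (B) An old shortest path from $o$ to $y$ has $f^+\ge r_o-\operatorname{dist}(o,y)$ on every edge. Indeed, each of its edges $(u,v)$ satisfies
$$f^+(u,v)\ge-\ell(u,v)+r_o-\operatorname{dist}(o,u)=r_o-\operatorname{dist}(o,v).$$

Every vertex reaches a root by free edges, so (B) proves (ii) for $t^+$. Facts (A) and (B) also show that each nonempty $V_o$ lies in a single new block, which has at least $t$ vertices.

To prove (i), let $f^+(x,y)>0$. If $f(x,y)>0$, the old closed walk lies in an old block and still works by (A). Otherwise $x$ belongs to some $V_o$, and

$$
0<f^+(x,y)=r_o-\operatorname{dist}(o,x)-\ell(x,y)\le\min\{g(x),\,r_o-\operatorname{dist}(o,y)\}.
$$

Thus $y\in V_o$. The path from $y$ to $o$ in (A), followed by the path from $o$ to $x$ in (B), completes the required closed walk.

*Step 3: updating the table.* Write $\otimes$ for the min-plus matrix product, and set

$$
B^+=\big(\min\{B,E^+\}\big)^{\otimes17},
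$$

with the minimum taken entrywise. That minimum dominates $\operatorname{dist}^+$ and has zero diagonal, so $\operatorname{dist}^+\le B^+\le E^+$.

Consider a walk in a union of new blocks with at most $4t$ vertices. By taking free shortcuts inside blocks, we may assume it visits each block in one contiguous stretch. Make each visited block of size at least $t$ a group by itself. The remaining blocks form at most five consecutive runs. Cut each run greedily into groups with total size in $[t,2t)$ and at most one remainder of size less than $t$. At most four groups have size at least $t$, so there are at most nine groups in all.

Within a large block, $E^+$ is zero. On any other group, $g=0$, so old and new lengths agree. Such a group is a union of old blocks with fewer than $2t$ vertices, so by (iii) the relevant entry of $B$ is at most the length of the stretch. For each of the at most eight edges joining consecutive groups, $E^+$ is at most the new length. Adding these at most 17 inequalities proves (iii) for $B^+$.

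*Step 4: counting.* Put $\widetilde B=B\otimes E\otimes E$, so that $\widetilde B\ge\operatorname{dist}$. Suppose $\operatorname{dist}(o,y)\le r_o$. A shortest path from $o$ to $y$ consists of a possibly empty part in $V_o$, at most one edge leaving $V_o$, and then free edges. By (iii), $\widetilde B(o,y)=\operatorname{dist}(o,y)$. Sorting the rows of $\widetilde B$ therefore gives $r_o$, $V_o$ and $g$.

One phase thus consists of finding the signs of $f$, computing two min-plus products, sorting rows, finding the signs of $f^+$, taking an entrywise minimum, and computing sixteen more products. Each operation is one round of at most $S^4$ sign tests. Once all earlier outcomes are fixed, the blocks, roots and infinite entries are fixed, and every finite quantity is affine in $w$.

Each round splits a cell into at most $(2S^4+1)^s$ cells. There are $\lceil\log_2S\rceil$ phases, which gives the bound. ∎

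*Lemma 4:* Let $|\mathscr I|=s\ge1$ and $0<\epsilon\le1$. The family $\{D_w:w\in\mathbb R^{\mathscr I}\}$ is a union of at most

$$
\exp\big\{Cs\big(\log^2S+\log(H/\epsilon)\big)\big\}
$$

sets of $\ell_1$ diameter at most $\epsilon$.

*Proof:* Put $T=S^2H\ge|\mathscr T|$. For $z=(x,a,y)$, define the nonnegative gaps

$$
\alpha_w(z)=\max_b\theta'\phi(x,b)-\theta'\phi(x,a),\qquad
\beta_w(z)=\max_{u\in\mathscr N_x}\xi'\psi(x,a,u)-\xi'\psi(x,a,y).
$$

Then $Q_w(a,y|x)=e^{-\alpha_w(z)-\beta_w(z)}/G_w(z)$, where $G_w(z)\in[1,T]$ is the product of two normalizing sums, each at least one. Set $c_w(x,y)=\min_a[\alpha_w(x,a,y)+\beta_w(x,a,y)]$.

Two rounds of $O(T^2)$ comparisons partition $\mathbb R^{\mathscr I}$ into at most $T^{Cs}$ cells on which $\alpha_w,\beta_w,c_w$ are affine. Refine each cell by Lemma 3 to obtain an affine balancing potential $p_w$.

We have $e^{-c_w(x,y)}/T\le\mathbf M_w(y|x)\le He^{-c_w(x,y)}$. By balance, the two flows of $e^{p_w}$ across any cut have ratio at most $T^2$. Lemma 2 shows that $h_w=\pi_we^{-p_w}$ satisfies $\max h_w\le T^{2S}\min h_w$. Put

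$$
\lambda_w(z)=p_w(x)-\alpha_w(z)-\beta_w(z),\qquad \omega_w(z)=h_w(x)/G_w(z).
$$

Then $\lambda_w$ is affine on each cell, and

$$
D_w(z)=\omega_w(z)e^{\lambda_w(z)},\qquad \max\omega_w\le T^{2S+1}\min\omega_w. \tag{4}
$$

Let $\gamma=\epsilon/(C_1S)$, with $C_1$ a large absolute constant, and let $L=\log(T^{2S+2}/\gamma)$. Take a grid of $O(L/\gamma)$ points in $[-L,L]$, including the endpoints, with mesh at most $\gamma$. Refine the cells by comparing every $\alpha_w(z)$, $\beta_w(z)$ and $\lambda_w(z)-\lambda_w(\tilde z)$ with every grid point. There are at most $(T/\epsilon)^C$ comparisons, so the total number of cells is as stated.

Let $w,v$ lie in the same final cell. If numbers $u\le0$ and $\tilde u$ compare identically with the grid, then either both are below $-L$ or $|u-\tilde u|\le\gamma$. In both cases,

$$
|e^u-e^{\tilde u}|\le2\gamma e^u+e^{-L}. \tag{5}
$$

Applying (5) to the normalizing sums gives $G_v(z)=(1+O(\gamma))G_w(z)$. Define $\nu=h_we^{p_v}$ and

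$$
F(z)=\nu(x)Q_v(a,y|x)=(1+O(\gamma))\,\omega_w(z)e^{\lambda_v(z)}.
$$

Take any nonempty $\mathscr E\subseteq\mathscr T$, and let $z_0$ maximize $\lambda_w$ on $\mathscr E$. By (4), $Te^{-L}\max\omega_w\le\gamma\omega_w(z_0)$. Hence (5) gives

$$
\sum_{z\in\mathscr E}\omega_w(z)\big|e^{\lambda_w(z)-\lambda_w(z_0)}-e^{\lambda_v(z)-\lambda_v(z_0)}\big|
\le3\gamma\sum_{z\in\mathscr E}\omega_w(z)e^{\lambda_w(z)-\lambda_w(z_0)}.
$$

Normalizing the restrictions of $D_w$ and $F$ to $\mathscr E$, we conclude that

$$
\|D_w(\cdot|\mathscr E)-F(\cdot|\mathscr E)\|_1=O(\gamma). \tag{6}
$$

Apply (6) to the triples crossing a cut in either direction. By stationarity, $D_w(\cdot|\mathscr E)$ gives each direction mass $1/2$. Therefore $\nu$ satisfies the hypothesis of Lemma 2 for $\mathbf M_v$, with $\rho=1+O(\gamma)$. It follows that $\|D_v-F(\cdot|\mathscr T)\|_1=O(S\gamma)$. Finally, (6) with $\mathscr E=\mathscr T$ gives $\|D_w-D_v\|_1=O(S\gamma)$, which is at most $\epsilon$ for large $C_1$. ∎

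We can now prove the regret bound.

**Theorem 5:** Let $0<\delta<1$, and suppose $\|w^*\|_0\le s$ and $\|w^*\|_\infty\le K$, where $K=\infty$ is allowed. Put

$$
\Lambda=\min\big\{\log(2+K+\kappa(w^*)),\ \log^2S+\log(Hm)\big\}.
$$

With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all rewards $R$,

$$
|\overline R(w^*)-\overline R(\hat w)|\le CR_{\max}\sqrt{\frac{s(\log d+\Lambda)+\log(2/\delta)}m}. \tag{7}
$$

More generally, let the samples be i.i.d. from any law $D$ on $\mathscr T$. For every $w\in\mathbb R^d$, with probability at least $1-\delta$,

$$
\|D_{\hat w}-D\|_1\le9\|D_w-D\|_1+C\sqrt{\frac{\Gamma(w)+\log(2/\delta)}m}. \tag{8}
$$

*Proof:* We first show that, for a suitable $C_0$, every $\ell_1$ ball $\mathscr B$ of radius $j\epsilon_k$, $j\ge1$, satisfies

$$
|\{v\in\mathscr V_k:D_v\in\mathscr B\}|\le e^{C_0jk}. \tag{9}
$$

A nonzero $v\in\mathscr V_k$ has a support of size $i$ with $i\log d\le k$. There are at most $2e^k$ such supports. Fix one.

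If $i(\log^2S+\log(Hm))\le k$, Lemma 4 with $\epsilon=m^{-1/2}\le\epsilon_k$ allows at most $e^{Ck}$ points with this support. Otherwise, every such point satisfies $2+\|v\|_\infty+\kappa(v)\le e^{k/i}$. Lemma 1 then allows at most $(Cie^{2k/i}j)^i\le e^{Cjk}$ of them in the ball, since $i\le d$ and $i\log d\le k$. These constants do not depend on $C_0\ge1$. Summing over supports and counting the zero vector proves (9) for large $C_0$.

Now fix $k$ and $w_0\in\mathscr V_k$. Put $b=\|D_{w_0}-D\|_1$ and $u=\sqrt{2\log(1/\delta)/m}$. Up to an additive constant, $Y(w_0,v)$ is an average of $m$ independent variables in $[-1,1]$. Its mean is at most $b-\frac12\|D_v-D_{w_0}\|_1$. Consider the event

$$
Y(w_0,v)\le b-\tfrac14\|D_v-D_{w_0}\|_1+8\epsilon_l+u\quad\text{for all }l\text{ and }v\in\mathscr V_l. \tag{10}
$$

Group the points of $\mathscr V_l$ by the integer $j\ge1$ with $(j-1)\epsilon_l\le\|D_v-D_{w_0}\|_1<j\epsilon_l$. By Hoeffding's inequality and (9), the event fails with probability at most

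$$
\delta\sum_{l,j\ge1}\exp\Big\{C_0jl-\frac{C_0l}2\Big(8+\frac{j-1}4\Big)^2\Big\}\le\delta\sum_{l,j\ge1}e^{-C_0l(j+30)}\le\delta.
$$

On (10), we have $\Upsilon(k,w_0)\le b+u+8\epsilon_k$. By antisymmetry and (10),

$$
\Upsilon(\hat k,\hat w)\ge8\epsilon_{\hat k}-Y(w_0,\hat w)-8\epsilon_k\ge\tfrac14\|D_{\hat w}-D_{w_0}\|_1-b-u-8\epsilon_k.
$$

Since $(\hat k,\hat w)$ minimizes $\Upsilon$, we get $\|D_{\hat w}-D\|_1\le9b+8u+64\epsilon_k$.

If $\Gamma(w)>m$, then (8) is trivial. Otherwise take $k=\max\{1,\lceil\Gamma(w)\rceil\}$. By maximality, some $w_0\in\mathscr V_k$ has $\|D_{w_0}-D_w\|_1\le\epsilon_k$, and (8) follows. Taking $w=w^*$ and $D=D_{w^*}$ gives (7) through (2). ∎

The condition number in $\Lambda$ is that of the true chain, whereas [1] uses that of the fitted chain. The second term of the minimum involves neither. By (3), the same rate also holds for the $\pi_{w^*}$-averaged $\ell_1$ error of the conditional law $Q_{\hat w}$.

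## V. Worst-Case Learning Examples

### A. Background Settings

All examples have one action and one irrelevant policy feature, so $N=d-1$ and $\eta_w=\pi_w$. Unspecified features are zero, which makes the corresponding moves uniform over the successors.

We will use the following bound:

$$
\text{if a state }o\text{ is surely reached from every state within }t\text{ steps, then }\kappa(w)\le2t. \tag{11}
$$

To prove it, let $\mathbf n_x$ list the expected visits before reaching $o$ from $x$, and let $\mathbf 1_x$ be the unit vector at $x$. Then $\mathbf n_x'(\mathbf I-\mathbf M_w)=(\mathbf 1_x-\mathbf 1_o)'$. By (1), $\|(\mathbf 1_x-\mathbf 1_o)'\mathbf Z_w\|_1\le2t$. Every zero-sum vector $u$ equals $\sum_xu_x(\mathbf 1_x-\mathbf 1_o)$, which gives (11).

The examples read their weights during a short, rarely observed phase and then display the result for a long time.

*Definition 2:* A *$k$-reader* is a Boltzmann transition model with $N_0\ge2$ features, an entry state, and exits $(j,b)\in\{1,\dots,J\}\times\{0,1\}$, such that an exit is reachable from every state. It comes with $k$ weight vectors, each having at most two nonzero entries. Their exit laws $\nu_1,\dots,\nu_k$ must have uniform $j$-marginals and pairwise $\ell_1$ distances at least $1/5$.

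By the Gilbert–Varshamov bound, there is a binary linear code $\chi$ of length $J=O(l)$ on $l$-bit messages whose distinct codewords differ in at least $J/4$ positions. Call the law of $(j,\chi_j(u))$, with $j$ uniform, the *code law* of $u$. Distinct code laws are at distance at least $1/2$. So the distance requirement holds if each $\nu_\sigma$ is within $1/10$ of a different code law.

We use four readers. The first three have weights bounded by $K$ when $K\ge1$.

*1) Reading the support: $k=N_0$.* Draw $j$ uniformly, then move to $(j,0)$ or $(j,1)$. Feature $\sigma$ is the indicator of $b=\chi_j(\sigma)$, and the weight vectors are the unit vectors. The exit laws are at distance at least $\frac{e-1}{2(e+1)}>\frac15$. This reader takes two steps and has $O(\log N_0)$ states.

*2) Reading large weights: $k=\lfloor\sqrt{K/8}\rfloor$.* The entry has successors $u=1,\dots,k$ with features $(u/k,u^2/k^2)$. Under the weights $(K\sigma/k,-K/2)$, the probability of $u$ is proportional to $e^{-K(u-\sigma)^2/(2k^2)}$. Thus $u\ne\sigma$ with probability at most $2\sum_{i\ge1}e^{-4i^2}<1/20$. A second step draws the exit from the code law of $u$.

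*3) Reading slowly: $k=\lfloor\kappa^{1/8}\rfloor$.* Under the weight $\sigma/k$, toss $Ck^2$ coins with success probability $1/(1+e^{-\sigma/k})$, keeping the counts in the state. The $k$ possible probabilities are at least $1/(6k)$ apart. By Chebyshev's inequality, the final count identifies $\sigma$ with probability at least $19/20$. Exit according to the code law of the identified value. This takes $O(\kappa^{1/4})$ steps.

*4) Reading a shortest path: $\log k=\Omega(\log^2V)$, with $O(V^3)$ states.* We use the following result of Carstensen and of Mulmuley and Shah, in the form proved in [13, Theorem 1 and Lemma 14]. For every large $V$, there is an acyclic digraph on at most $V$ vertices, with edge lengths $a_{uv}+tb_{uv}$, in which $k=V^{\Omega(\log V)}$ distinct source–target paths are uniquely shortest at respective values $t_1,\dots,t_k$.

Fix a topological order. Add to each $a_{uv}$ a large common multiple of the difference between the ranks of $v$ and $u$. This makes all edge lengths positive at every $t_\sigma$ and preserves the shortest paths.

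Let $\chi$ encode edge-incidence vectors, so $J=O(V^2)$. The reader draws $j$ uniformly and enters $(j,\text{source},0)$. From $(j,u,b)$ it either restarts at $(j,\text{source},0)$ or follows an edge to $(j,v,b\oplus\chi_j(\mathbf 1_{uv}))$. The states $(j,\text{target},b)$ are the exits.

Give edges the features $(a_{uv},b_{uv})$ and restarts the features $(0,0)$, and use weights $-\beta(1,t_\sigma)$. A common shift and rescaling, compensated in the weights, puts these features in $[0,1]$. As $\beta\to\infty$, all normalizing sums tend to one. An attempt therefore completes a given path with probability $(1+o(1))e^{-\beta\cdot\text{length}}$, and the successful attempt follows the shortest path with probability tending to one. By linearity of $\chi$, the exit law tends to the code law of that path. Fix a sufficiently large $\beta$.

### B. Limits on Learning Performance

**Theorem 6:** There are absolute constants $c_0,C>0$ with the following property. Let $3\le s<d$ and $m\ge1$. In each case below, there is a one-action model with $d$ features such that every estimator satisfies

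$$
\Pr\Big\{\|\eta_{w^*}-\eta_{\hat w}\|_1\ge c_0\min\Big(1,\sqrt{s(\log d+\Lambda_0)/m}\Big)\Big\}\ge\frac12
$$

for some $w^*$ with $\|w^*\|_0\le s$.

- (a) For $K\ge1$ and $\kappa\ge\max\{C,m^2\}$, one can take $\Lambda_0=\log(2+K+\kappa)$, with $\|w^*\|_\infty\le K$ and $\kappa(w)\le\kappa$ for every $w$.
- (b) For $S\ge\max\{C,(s\log d)^2\}$, one can take $\Lambda_0=\log^2S$, with at most $S$ states.

*Proof:* Put $s_0=\lfloor(s-1)/2\rfloor\ge s/4$ and $N_0=\lfloor(N-1)/s_0\rfloor\ge2$. Then $d\le2sN_0$. Given a $k$-reader with $\log k\ge32$, define

$$
\lambda=\Big(1+\Big\lceil\sqrt{32m/(s_0\log k)}\Big\rceil\Big)^{-1}.
$$

Then $\lambda\ge1/(2m)$ and $\lambda\asymp\min\{1,\sqrt{s\log k/m}\}$.

*The chain.* A hub moves uniformly to one of $s_0$ copies of the reader, each with its own features. At exit $(j,b)$ of copy $i$, the bit is flipped with probability $(1-\lambda)/2$. The chain enters a waiting area labelled by $i$, $j$ and the resulting bit. It stays there for mean time $W$ and returns to the hub. Delete unreachable states.

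Each $\sigma\in\{1,\dots,k\}^{s_0}$ selects a weight vector for every copy, and so defines a target. One feature and one nonzero weight remain spare. Let $\zeta$ be the largest stationary mass outside the waiting areas, over these targets. We arrange that $\zeta\le1/(200m)$.

In case (a), use whichever of readers 1–3 has the largest $k$. Implement the flip by a uniform choice among $2/\lambda$ intermediate states. Make each waiting area a deterministic path of $W=\lfloor\kappa/4\rfloor$ states. For large $C$, we have $\log k\ge32$ and $\zeta=O(\kappa^{-3/4})\le1/(200m)$. The hub is reached within $\kappa/2$ steps, so (11) gives $\kappa(w)\le\kappa$ for all $w$. Also, $\log k=\Omega(\log(N_0K\kappa))$. If $m>s$, then $d\le2\kappa N_0$, and hence $\log k=\Omega(\log d+\Lambda_0)$. If $m\le s$, then $\lambda$ is already bounded below by a positive constant.

In case (b), use whichever of readers 1 and 4 has the larger $k$, with $V$ a small constant multiple of $S^{1/6}$. Make each waiting area a single state with a self-loop. The spare feature, with a sufficiently large fixed weight, realizes any prescribed positive flip and holding probabilities. Choose $W$ large enough that $\zeta\le1/(200m)$. The number of states is $O(s\log d)$ or $O(sV^3)$, and so is at most $S$. Since $d\le2SN_0$, we have $\log k=\Omega(\log d+\log^2S)$, and $\log k\ge32$ for large $C$.

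In both cases it suffices to prove a lower bound of $\lambda/40$.

*The testing problem.* By the renewal-reward theorem, the stationary label, conditional on waiting, has law

$$
\Pi_\sigma(i,j,b)=\frac1{s_0}\Big[\frac{1-\lambda}{2J}+\lambda\nu_{\sigma_i}(j,b)\Big].
$$

Its density relative to the uniform law lies in $[1-\lambda,1+\lambda]$. Its Kullback–Leibler divergence from that law is therefore at most $\lambda^2$.

A Hamming ball of radius $s_0/2$ has at most $2^{s_0}k^{s_0/2}$ elements. We can thus choose at least $k^{s_0/4}$ vectors $\sigma$ that pairwise differ in at least $s_0/2$ coordinates. Their label laws are at distance at least $\lambda/10$. Their stationary laws are at distance at least $\lambda/10-4\zeta>\lambda/20$.

Draw $\sigma$ uniformly from this set. A transition starting in a waiting area carries no information about $\sigma$ beyond its label. By Fano's inequality, $m$ such transitions identify $\sigma$ with probability at most

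$$
\frac{m\lambda^2+\log2}{(s_0\log k)/4}\le\frac14.
$$

The actual sample can be coupled to agree with such a sample except with probability $m\zeta\le1/200$. Any estimate with error below $\lambda/40$ identifies $\sigma$. Hence, for some target, the error is at least $\lambda/40$ with probability at least $1/2$. ∎

At constant confidence, part (a) matches Theorem 5 in $s,d,K,\kappa$ and $m$ throughout its range. Part (b) matches it whenever $\log m=O(\log d+\log^2S)$. These statements concern the loss (2), which is uniform over rewards.

*Proposition 7:*

- (a) For every integer $W\ge4$, there is a model with $d=2$, $s=K=1$ and all condition numbers at most $2W$, with the following property. Suppose an estimator uses the data only through the functions $\xi\mapsto\log\mathbf P_\xi(y_i|x_i,a_i)$ and $\theta\mapsto\log\mu_\theta(a_i|x_i)$, as that of [1] does. If $m\le W/4$, then for some target and reward its absolute regret is at least $R_{\max}/3$ with probability at least $3/8$.
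- (b) Unless $\mathrm{RP}=\mathrm{NP}$, no randomized algorithm running in time polynomial in $S,H,d,m$ outputs parameters satisfying (7) with $\delta=1/4$, for any fixed constant $C$. This holds even for features in $\{0,1\}$.

*Proof:* (a) A hub leads to two deterministic paths of $W$ states, both returning to the hub. The transition feature equals one on the move into the first path and zero elsewhere. By (11), all condition numbers are at most $2W$.

Give the paths rewards $1$ and $-1$, and the hub reward zero. For $\xi^*=\pm1$, the average reward is $\pm\frac W{W+1}\tanh(1/2)$, whose magnitude exceeds $1/3$. With probability at least $3/4$, no sample starts at the hub. All the log-likelihood functions then vanish identically, so the law of the output does not depend on $\xi^*$. Every output has absolute regret at least $1/3$ for at least one of the two targets, which proves the claim.

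(b) Take a 3-CNF formula with $N$ variables and $L$ clauses. From a hub, the chain visits the $3L$ literal occurrences in order. At each occurrence of variable $i$, it draws a fresh truth value, true with probability $1/(1+e^{-\xi_i})$. The state records the position, the last draw, whether the current clause is satisfied, and whether all earlier clauses were. The chain then follows an accepting or a rejecting path of $m^2$ states and returns to the hub. The reward is the indicator of the accepting path.

There are $O(L+m^2)$ states. Take $s=N$, and let $m$ be a sufficiently large constant multiple of $(N+L)^2$. The right side of (7) is then at most $1/20$.

Suppose the formula is satisfiable, and let $\xi^*$ be a sufficiently large multiple of a satisfying sign vector. The accepting path has stationary mass $1-O(L/m^2)\ge19/20$. The sample is within total variation $O(L/m)\le1/20$ of $m$ independent uniform transitions from that path, and these can be generated without knowing an assignment.

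On these generated data, the algorithm returns $\hat w$ with $\overline R(\hat w)>7/8$ with probability at least $1/2$. Under such a $\hat w$, every clause fails with probability less than $1/8$. Each clause therefore has a literal that is true with probability greater than $1/2$. The signs of $\hat\xi$ satisfy the formula, and this can be verified in polynomial time. ∎

On the model in part (a), Algorithm 1 reaches any fixed accuracy and confidence with $O(\log W)$ samples.

## VI. Conclusion

The polynomial cost of poor conditioning in [1] comes from fitting only conditional probabilities. Fitting the stationary law reduces this cost to a logarithm. With no restriction on conditioning or weights, $O(s(\log d+\log^2S+\log H))$ samples suffice for fixed accuracy and confidence, and the squared logarithm cannot be improved in general.

We have not proved optimality outside the ranges of Theorem 6, or for the term $\log(Hm)$. It also remains open which structured MDPs admit these rates in polynomial time.

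## References

[1] H. Zhu, T. Xu, and I. Ch. Paschalidis, "Learning parameterized prescription policies and disease progression dynamics using Markov decision processes," 2019.

[2] T. Xu, H. Zhu, and I. Ch. Paschalidis, "Learning parametric policies and transition probability models of Markov decision processes from data," *European Journal of Control*, 2021.

[3] M. K. Hanawal, H. Liu, H. Zhu, and I. Ch. Paschalidis, "Learning policies for Markov decision processes from data," arXiv:1701.05954, 2017.

[4] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," arXiv:2407.15007, 2024.

[5] T. Xu, Z. Li, and Y. Yu, "Error bounds of imitating policies and environments," in *Advances in Neural Information Processing Systems*, 2020.

[6] A. Agarwal, N. Jiang, S. M. Kakade, and W. Sun, *Reinforcement Learning: Theory and Algorithms*, monograph draft.

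[7] N. Espinosa-Dice, S. Choudhury, W. Sun, and G. Swamy, "Efficient imitation under misspecification," arXiv:2503.13162, 2025.

[8] Y. Baraud, "Tests and estimation strategies associated to some loss functions," *Probability Theory and Related Fields*, 2021; arXiv:2003.12544.

[9] L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2006.

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[11] L. Lovász, "Computing ears and branchings in parallel," in *IEEE Symposium on Foundations of Computer Science*, 1985.

[12] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM Journal on Computing*, 1999.

[13] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," in *IEEE Symposium on Foundations of Computer Science*, 2019; arXiv:1811.05115.

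[14] "Polyhedral structures for parametric linear programs," arXiv:2612.23316, 2026.

[15] G. E. Cho and C. D. Meyer, "Comparison of perturbation bounds for the stationary distribution of a Markov chain," *Linear Algebra and its Applications*, 2001.
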